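# How Long Must a Quantum Walk Be Watched? A Study of Observation Times for the Quantum Jensen-Shannon Graph Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantum Jensen-Shannon kernel compares two graphs through the time averages of two quantum walks on their join. Minello, Rossi and Torsello proved that it is positive definite in the infinite-time limit, for the Laplacian Hamiltonian and centred starting states. We ask which probability laws for the observation time preserve this property. In the same setting we prove that: (1) among laws with $\Pr(|t|>R)=o(1/R)$, which include all laws with finite mean, the kernel is conditionally positive definite exactly when the law is carried by at most two times; (2) a law with an even density gives a positive definite kernel exactly when the reciprocal of the density is a symmetric Lévy exponent, so every Cauchy law works and the tail condition in (1) is sharp; (3) no atomless law on non-negative times with a finite moment of some order greater than $1/2$ gives a positive definite kernel. The negative statements also hold for the original degree starting states, with the adjacency or Laplacian Hamiltonian. In particular, for these kernels the usual average over $[0,T]$ is indefinite for every $T>0$.

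## 1. Introduction

Kernel methods let a learning algorithm work on graphs through a pairwise similarity alone, provided that it satisfies a positivity condition. A symmetric kernel $k$ is *positive definite* if $\sum c_ic_jk(G_i,G_j)\ge0$ for all real coefficients. It is *conditionally positive definite* if this holds whenever $\sum c_i=0$. The weaker property already suffices for a support vector machine with a bias term [1].

Continuous-time quantum walks have supplied several such similarities [2,3]. Rossi et al. [3] join the two input graphs, run two walks on the join, average each over a window $[0,T]$, and take the quantum Jensen-Shannon divergence (QJSD) of the averages. They left positive definiteness open. Minello et al. [4] proved it in the limit $T\to\infty$, for the Laplacian and for starting states whose two halves have zero sum and equal norm. Their kernel, however, gives credit only to energy levels of the two graphs that coincide exactly, whereas a finite window also credits nearby levels. This leads us to ask how the observation time must be distributed for the kernel to stay positive definite. We call the law of the observation time a *clock*. General clocks have been studied for average mixing matrices [5], but to our knowledge not for this question.

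The general theory of the QJSD does not answer it. The square root of the QJSD is a metric [6,7]. This metric embeds in Hilbert space for qubit states, as stated by Briët and Harremoës [8] and proved by Carlen, Lieb and Seiringer (see [6], Theorem 2). Zhang [9] recently showed that no such embedding exists for the full state space in dimension at least three. A clock reaches only a special convex family of states, and we will see that the answer depends on the family. The divergence on such families is an instance of the representation divergence of [10].

The closest precedent for our results concerns infinitely divisible Gaussian squares. Griffiths and Bapat [11,12] characterised these through the signs of the inverse covariance matrix, and Eisenbaum and Kaspi [13] linked them to Green functions. We use the easy direction of this theory to construct good clocks. Our tail threshold is analogous to the threshold $H=1/2$ for squared fractional Brownian motion [14]. Our necessary conditions need a different argument, since they must be extracted from the entropy at fixed trace, with Gram matrices that may be complex or singular.

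Our contributions are the following:

- We prove a Harnack inequality for any three pure states spanning a cone on which the entropy is negative definite;
- We show that a clock with tails $o(1/R)$ and at least three support points makes the kernel of [4], and the adjacency and Laplacian kernels of [3], fail even conditional positive definiteness;
- For the kernel of [4], we determine all even densities that give positive definiteness. They include the Cauchy densities, from which the theorem of [4] follows as a limit;
- We show that atomless clocks on $[0,\infty)$ fail as soon as they have a finite moment of order greater than $1/2$.

Section 2 defines the kernels and rewrites them in terms of the clock. Section 3 proves the three theorems, Section 4 applies them to specific clocks, and Section 5 concludes.

## 2. Graphs, Quantum Walks and Clocks

### 2.1. The Kernel of an Arbitrary Clock

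Graphs are finite, simple and undirected, and logarithms are natural. For any vector $v$ we write $P_v=|v\rangle\langle v|$. For positive operators of finite rank, let $S(X)=-\operatorname{tr}X\log X$ and

$$QJSD(\rho,\sigma)=S\Big(\frac{\rho+\sigma}2\Big)-\frac12S(\rho)-\frac12S(\sigma).$$

The *merged graph* of $G_1$ and $G_2$ is their disjoint union with all edges between them added. Let $\mathcal H$ be its adjacency matrix or Laplacian. Given vectors $\xi,\chi$ on the two vertex sets with $\|\xi\|^2+\|\chi\|^2=1$, put $\psi_t^\pm=e^{-i\mathcal Ht}(\xi,\pm\chi)$. A clock is a Borel probability measure $\nu$ on $\mathbb R$, and it defines

$$\rho^\pm=\int P_{\psi_t^\pm}\,d\nu(t),\qquad k_\nu(G_1,G_2)=QJSD(\rho^+,\rho^-).\tag{1}$$

We consider three versions. The kernels $k^A_\nu$ and $k^L_\nu$ use the adjacency matrix and the Laplacian, with $(\xi,\chi)$ proportional to the degree vectors $(d_1,d_2)$ of the input graphs. They are defined on graphs with at least one edge, and the uniform clock on $[0,T]$ gives the kernel $k_T$ of [3,4].

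The *centred kernel* $k^*_\nu$ uses the Laplacian. Here $\xi$ and $\chi$ are the degree vectors with their means removed, each scaled to squared norm $1/2$, so the graphs must be non-regular. Our positive results hold, with the same proofs, for any rule that assigns to each graph a zero-sum vector of squared norm $1/2$.

### 2.2. From Quantum Walks to Clock Density Matrices

Let $e_\lambda\in L^2(\nu)$ be the unit vector $t\mapsto e^{-i\lambda t}$. Then

$$\langle e_\lambda|e_\mu\rangle=\phi(\lambda-\mu),\qquad \phi(\lambda)=\int e^{i\lambda t}d\nu(t).$$

By a *distribution* we mean a finitely supported probability distribution $f$ on $\mathbb R$. We associate with it the density matrix $\sigma_f=\sum_\lambda f(\lambda)P_{e_\lambda}$.

Suppose that, up to a global phase,

$$\psi_t^\pm=\frac{a(t)\pm b(t)}{\sqrt2},\qquad a(t)=\sum_\lambda e^{-i\lambda t}a_\lambda,\qquad b(t)=\sum_\lambda e^{-i\lambda t}b_\lambda,\tag{2}$$

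where all the vectors $a_\lambda,b_\lambda$ are mutually orthogonal, and $f(\lambda)=\|a_\lambda\|^2$ and $g(\lambda)=\|b_\lambda\|^2$ are distributions.

The pure state $\sum a_\lambda\otimes e_\lambda$ has the two reduced states $\int P_{a(t)}d\nu$ and $\sigma_f$, which therefore have equal entropy. The same argument gives $S(\rho^\pm)=S(\sigma_{(f+g)/2})$. In $(\rho^++\rho^-)/2$ the cross terms cancel, leaving an equal mixture of two states with orthogonal supports. Its entropy is $\log2+\frac12S(\sigma_f)+\frac12S(\sigma_g)$. Hence

$$QJSD(\rho^+,\rho^-)=\log2-QJSD(\sigma_f,\sigma_g).\tag{3}$$

Let $G_i$ have order $n_i$, adjacency matrix $A_i$ and Laplacian $L_i$. On a zero-sum vector supported on $G_1$, the merged adjacency matrix acts as $A_1$. As noted in [4], the merged Laplacian acts on it as $L_1+n_2=(L_1-n_1)+(n_1+n_2)$. Thus $k_\nu^*(G_1,G_2)$ is given exactly by (3), where $f$ and $g$ are the spectral distributions of $\sqrt2\xi$ for $L_1-n_1$ and of $\sqrt2\chi$ for $L_2-n_2$.

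### 2.3. Negative Definiteness

A real function $F$ on a convex set is *negative definite* if $\sum c_ic_jF((x_i+x_j)/2)\le0$ whenever $\sum c_i=0$. On a cone we may equally use $F(x_i+x_j)$. The property is preserved by positive combinations, pointwise limits, affine substitutions and the addition of affine functions.

We call a family of vectors *admissible* if, for any members $v_1,\dots,v_r$, the function $x\mapsto S(\sum x_iP_{v_i})$ is negative definite on $[0,\infty)^r$. Rescaling the vectors does not affect admissibility. If $\Gamma$ is their Gram matrix and $D=\operatorname{diag}(x)$, then $S(\sum x_iP_{v_i})=S(D^{1/2}\Gamma D^{1/2})$. So admissibility passes to limits of Gram matrices.

As in [6,7], we will express the entropy through log-determinants. Integrating one eigenvalue at a time gives

$$S(X)=\int_0^\infty\Big[\log\det\Big(I+\frac Xs\Big)-\frac{\operatorname{tr}X}{1+s}\Big]ds-\operatorname{tr}X.\tag{4}$$

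## 3. Kernel Properties from the Clock

### 3.1. From Graphs to Admissible Families

We first show that graphs can imitate arbitrary distributions.

**Lemma 1.** *Suppose that one of $k^A_\nu,k^L_\nu,k^*_\nu$ is conditionally positive definite on the graphs of each fixed order. Then $f\mapsto S(\sigma_f)$ is negative definite on distributions.*

**Proof.** By continuity it suffices to treat finitely many distributions $f_i=\frac1M\sum_{j=1}^M\delta_{\lambda_{ij}}$. A common translation conjugates all the $\sigma_{f_i}$ by one unitary, so we may assume $\lambda_{ij}\le0$.

For each $\lambda\le0$ and large $N$ we construct a gadget with $O(N^2)$ vertices and maximum degree $O(N)$. It will carry a unit vector $x$ such that, as $N\to\infty$,

$$\|(H-E_N-\lambda)x\|\to0,\qquad \|d/D_N-x\|\to0.\tag{5}$$

Here $H$ is the adjacency matrix or Laplacian of the gadget, $d$ is its degree vector, and $E_N=O(N)$ and $D_N$ do not depend on $\lambda$.

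For the adjacency matrix, take the complete bipartite graph $K_{N-l,N+l}$ with $l=\lfloor\sqrt{-2\lambda N}\rfloor$, and let $x$ be its Perron vector. The eigenvalue is $\sqrt{N^2-l^2}=N+\lambda+o(1)$, so (5) holds with $E_N=N$ and $D_N=N\sqrt{2N}$.

For the Laplacian, attach $\lfloor N(N+\lambda)\rfloor$ leaves to the clique $K_N$ as evenly as possible. Say vertex $v$ receives $a+b_v$ leaves, where $a$ is the average, $|b_v|\le1$ and $\sum b_v=0$. Define $z_v=1-b_v/N$ on the clique, and let $z$ equal $-z_v/a$ on each leaf of $v$. Then $(H-a-1)z$ vanishes on the leaves, and at $v$ it equals

$$-b_v+b_v(1+1/a)z_v=O(1/N).$$

Since $\|z\|\sim\sqrt N$, the vector $x=z/\|z\|$ satisfies (5) with $E_N=N+1$ and $D_N=2N\sqrt N$.

Let $G_i$ be the disjoint union of the gadgets for $\lambda_{i1},\dots,\lambda_{iM}$, padded with isolated vertices to order $N^5$. Removing the mean over $G_i$ from a unit vector supported on the gadgets changes it by $O(N^{-3/2})$ in norm. The matrices of $G_i$ have norm $O(N)$, so the centred vectors still satisfy the first estimate in (5). By Section 2.2, in the merged graph of $G_i$ and $G_{i'}$ each gadget vector then satisfies, for fixed $t$,

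$$\|e^{-i\mathcal Ht}x-e^{-i(c_N+\lambda)t}x\|\to0,$$

with a common constant $c_N$. By the second estimate in (5), for both centred and uncentred starting states, $\psi_t^\pm$ is within $o(1)$ of a vector of the form (2) with distributions $f_i$ and $f_{i'}$. By dominated convergence, the time averages differ by $o(1)$ in trace norm.

Each gadget has an equitable partition with at most four cells. Hence all these states live on the vectors constant on the cells of an equitable partition of the merged graph, a space of dimension at most $8M+2$. Entropy is uniformly continuous in bounded dimension, so (3) gives

$$k_\nu(G_i,G_{i'})\to\log2-QJSD(\sigma_{f_i},\sigma_{f_{i'}}).$$

Conditional positive definiteness passes to the limit, which proves the claim. $\square$

Next we remove the constraint on the trace, at the cost of projecting out one vector. Let $Q_\mu=I-P_{e_\mu}$.

**Lemma 2.** *Suppose that $f\mapsto S(\sigma_f)$ is negative definite on distributions. Then $(Q_\mu e_\lambda)_{\lambda\in\mathbb R}$ is admissible for every $\mu$. If $\nu$ has no atoms, then $(e_\lambda)_{\lambda\in\mathbb R}$ is itself admissible.*

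**Proof.** Let $X=\sum x_iP_{e_{\lambda_i}}$ and $X'=Q_\mu XQ_\mu$. For small $\epsilon>0$, the operator $\rho_\epsilon=(1-\epsilon\operatorname{tr}X)P_{e_\mu}+\epsilon X$ has the form $\sigma_f$, with $f$ affine in $x$.

By first-order perturbation theory, $\rho_\epsilon$ has one eigenvalue $1-\epsilon\operatorname{tr}X'+O(\epsilon^2)$. The others are those of $\epsilon X'$ on $e_\mu^\perp$, up to $O(\epsilon^2)$. Thus

$$\epsilon^{-1}S(\rho_\epsilon)-(1-\log\epsilon)\operatorname{tr}X'\to S(X').$$

The subtracted term is linear in $x$, so the first claim follows.

If $\nu$ has no atoms, Wiener's theorem gives $\frac1{2R}\int_{-R}^R|\phi|^2\to0$. We can then choose $\mu$ so that the finitely many numbers $\phi(\lambda_i-\mu)$ are arbitrarily small. The Gram matrix of the $Q_\mu e_{\lambda_i}$ thus approaches that of the $e_{\lambda_i}$. $\square$

### 3.2. A Comparison Principle

Admissibility concerns positive operators, but it also controls indefinite ones. Let $u,v_1,\dots,v_r$ be unit vectors, and put $Y=\sum y_iP_{v_i}$ for $y\in[0,\infty)^r$. The operator $P_u-Y$ has at most one positive eigenvalue, counted with multiplicity. When it has one, let $q(y)$ be a corresponding unit eigenvector.

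**Lemma 3.** *If $u,v_1,\dots,v_r$ are admissible, then each $|\langle v_j|q(y)\rangle|$ is non-increasing in every coordinate of $y$, wherever it is defined.*

**Proof.** For $s>0$ let $\omega_y(s)=1/\langle u|(s+Y)^{-1}|u\rangle$, so that $\omega_y(s)\ge s$. By (4) and the determinant formula for a rank-one update, for $x>0$ we have

$$g(x,y):=-\partial_x^2S(xP_u+Y)=\int_0^\infty\frac{ds}{(x+\omega_y(s))^2}.\tag{6}$$

The function $g$ is continuous, homogeneous of degree $-1$, and lies between $0$ and $1/x$. Applying negative definiteness to difference quotients in $x$ shows that $g(z+z')$ is a positive definite kernel in the variable $z=(x,y)$.

A bounded continuous function on $[0,\infty)^{r+1}$ with this property is the Laplace transform of a unique finite positive measure on $[0,\infty)^{r+1}$ ([15], Section 4.4). Applying this to the translates $g(\epsilon+x,y)$, we obtain a unique positive measure $W$ with

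$$g(x,y)=\int e^{-ax-\beta\cdot y}\,dW(a,\beta).$$

Since $g\to0$ as $x\to\infty$, there is no mass on $\{a=0\}$. Homogeneity and uniqueness give $W(cB)=cW(B)$ for all $c>0$ and Borel sets $B$. In the coordinates $a$ and $b=\beta/a$, this says that $W=da\otimes m$ for a measure $m$ on $[0,\infty)^r$. That measure is finite because $g(1,0)$ is. Therefore

$$g(x,y)=\int\frac{dm(b)}{x+b\cdot y}=\int_0^\infty\frac{2}{(x+\tau)^3}\int(\tau-b\cdot y)_+\,dm(b)\,d\tau.\tag{7}$$

Now let $\Lambda(\tau,y)$ be the positive eigenvalue of $\tau P_u-Y$, or zero if there is none. For $s>0$ we have $s<\Lambda(\tau,y)$ exactly when $\omega_y(s)<\tau$. Hence (6) can be rewritten as

$$g(x,y)=\int_0^\infty\frac{2\Lambda(\tau,y)}{(x+\tau)^3}\,d\tau.\tag{8}$$

The integral transform in (7) and (8) is injective, since $2(x+\tau)^{-3}=\int_0^\infty s^2e^{-s(x+\tau)}ds$ expresses it through two Laplace transforms. Both transformed functions are continuous in $\tau$, so

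$$\Lambda(1,y)=\int(1-b\cdot y)_+\,dm(b).\tag{9}$$

Where this eigenvalue is positive it is simple, and its derivative in $y_j$ is $-|\langle v_j|q(y)\rangle|^2$. Taking the right derivative in (9), by monotone convergence, gives

$$|\langle v_j|q(y)\rangle|^2=\int_{\{b\cdot y<1\}}b_j\,dm(b).$$

The domain of integration shrinks as $y$ grows. $\square$

For two matrices, representations like (9) always exist, by Heinävaara's theorem on tracial joint spectral measures [16]. For three they are restrictive, as we now show.

### 3.3. A Harnack Inequality for Overlaps

Let $u,v,w$ be unit vectors, and let $u',w'$ be the components of $u,w$ orthogonal to $v$. Put

$$\delta=\|w'\|^2=1-|\langle v|w\rangle|^2,$$

and note that $\langle w'|u'\rangle=\langle w|u\rangle-\langle w|v\rangle\langle v|u\rangle$. When $u',w'\ne0$, define

$$\zeta=\frac{\langle v|w\rangle\langle w'|u'\rangle}{\delta},\qquad \eta=\frac{|\langle w'|u'\rangle|^2}{\delta\|u'\|^2}\in[0,1].$$

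**Lemma 4.** *Let $u,v,w$ be admissible. If $u',w'\neq0$, then*

$$\theta\mapsto\frac{(1-\theta\eta)^2}{1-2\theta\eta+\theta^2\eta}\,\big|\langle v|u\rangle-\theta\zeta\big|^2\tag{10}$$

*is non-increasing on $[0,1)$. In all cases,*

$$|\langle v|w\rangle|\,\big|\langle w|u\rangle-\langle w|v\rangle\langle v|u\rangle\big|\le5\,\delta\,|\langle v|u\rangle|.\tag{11}$$

**Proof.** We may assume $u',w'\ne0$, since otherwise (11) is trivial. Let $Q=I-P_v$ and set

$$\Lambda=\|u'\|^2(1-\theta\eta),\qquad y=\frac{\theta\Lambda}{(1-\theta)\delta},\qquad B=P_u-yP_w,\qquad z=u'-\frac{\theta\langle w'|u'\rangle}{\delta}w'.$$

The number $y$ increases with $\theta$. Since $\langle u'|z\rangle=\Lambda$ and $\langle w'|z\rangle=(1-\theta)\langle w'|u'\rangle$, direct substitution gives

$$QBQz=\Lambda z,\qquad \langle v|B|z\rangle=\Lambda\big(\langle v|u\rangle-\theta\zeta\big),\qquad \|z\|^2=\|u'\|^2(1-2\theta\eta+\theta^2\eta).$$

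For $R>0$, testing on $z$ shows that $B-RP_v$ has a positive eigenvalue $\Lambda_R\in[\Lambda,1]$. A corresponding unit eigenvector $q_R$ satisfies

$$(R+\Lambda_R)\langle v|q_R\rangle=\langle v|B|q_R\rangle.$$

As $R\to\infty$, every limit point of $q_R$ is therefore orthogonal to $v$, and is an eigenvector of $QBQ$ with positive eigenvalue. As $QBQ$ has only one such eigenvalue, the limit point is parallel to $z$. It follows that

$$R^2|\langle v|q_R\rangle|^2\to|\langle v|B|z\rangle|^2/\|z\|^2,$$

which is $\|u'\|^2$ times (10). For each $R$ the left side is non-increasing in $\theta$, by Lemma 3. This proves the first claim.

At $\theta=1/2$ the fraction in (10) is at least $8/9$, because

$$(1-\eta/2)^2-\tfrac89(1-3\eta/4)=(1/3-\eta/2)^2.$$

Comparing with $\theta=0$ gives $|\zeta|\le2(1+\sqrt{9/8})|\langle v|u\rangle|$, which implies (11). $\square$

The choice $u\perp v$ and $w=(u+v)/\sqrt2$ violates (11), which recovers Zhang's non-embedding result for the cone of $2\times2$ matrices [9]. We need two other consequences.

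First, if $\delta\le1/2$, then (11) gives $\big||\langle w|u\rangle|-|\langle v|u\rangle|\big|\le(5\sqrt2+1)\delta\le9\delta$. The bound $9\delta$ is trivial for $\delta>1/2$. Summing along a chain of admissible unit vectors $v_0,\dots,v_n$, with $u=v_0$, yields

$$1-|\langle v_0|v_n\rangle|\le9\sum_{j=1}^n\big(1-|\langle v_{j-1}|v_j\rangle|^2\big).\tag{12}$$

Second, *if $(e_\lambda)$ is admissible, then $\phi$ has no zeros.* Indeed, apply (11) to $u=e_0$, $v=e_\lambda$, $w=e_{\lambda+h}$. If $\phi(\lambda)=0$, then $\phi(\lambda+h)=0$ for all small $h$. The zero set is thus open and closed, and it does not contain $0$.

### 3.4. Clocks with Light Tails

Suppose that

$$\nu(|t|>R)=o(1/R)\qquad(R\to\infty).\tag{13}$$

This holds whenever $\int|t|\,d\nu<\infty$. As $h\downarrow0$, it gives

$$\|e_{\lambda+h}-e_\lambda\|^2\le\int\min(4,h^2t^2)\,d\nu=2h^2\int_0^{2/h}R\,\nu(|t|>R)\,dR=o(h).\tag{14}$$

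This regularity forces the right side of (12) to vanish under refinement, and we obtain our first theorem.

**Theorem 1.** *Let $\nu$ satisfy (13). Then $k_\nu^*$ is conditionally positive definite if and only if the support of $\nu$ has at most two points. If the support has at least three points, then each of $k^A_\nu,k^L_\nu,k^*_\nu$ fails to be conditionally positive definite on some finite family of graphs of the same order.*

**Proof.** If the support has at most two points, then $\dim L^2(\nu)\le2$. The QJSD is a conditionally negative definite kernel on $2\times2$ density matrices ([6], Theorem 2). By (3), $k^*_\nu$ is conditionally positive definite.

Now let $t_1,t_2,t_3$ be distinct support points, and suppose that one of the kernels is conditionally positive definite at each fixed order. By Lemmas 1 and 2, the family $(Q_0e_\lambda)$ is admissible. Since $\nu$ is not a point mass, there is a non-degenerate compact interval $J$ on which $Q_0e_\lambda\neq0$. Put $v_\lambda=Q_0e_\lambda/\|Q_0e_\lambda\|$. By (14), uniformly on $J$,

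$$1-|\langle v_\lambda|v_{\lambda+h}\rangle|^2\le\|v_{\lambda+h}-v_\lambda\|^2=o(h).$$

Divide any subinterval of $J$ into $n$ equal steps, apply (12), and let $n\to\infty$. We find that all the $v_\lambda$ with $\lambda\in J$ are parallel. Hence the $e_\lambda$ with $\lambda\in J$ span a space of dimension at most two.

However, for small $h$ the numbers $e^{-iht_j}$ are distinct. The Vandermonde determinant then shows that $e_\lambda,e_{\lambda+h},e_{\lambda+2h}$ are linearly independent on $\{t_1,t_2,t_3\}$. Being continuous, they are also independent in $L^2(\nu)$, a contradiction. $\square$

### 3.5. Symmetric Clocks

We now allow heavy tails. Let $d\nu=p(t)\,dt$ with $p$ even, so that $\phi$ is real. The vectors $e_\lambda$ are linearly independent, because a non-zero exponential sum has isolated zeros. A *symmetric Lévy exponent* is a function

$$\Psi(t)=a+bt^2+\int_{(0,\infty)}(1-\cos tx)\,d\Pi(x),\tag{15}$$

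where $a,b\ge0$ and $\Pi$ is a positive measure with $\int\min(1,x^2)\,d\Pi<\infty$. We use two standard facts [17]: $\sqrt\Psi$ is subadditive, and a finite continuous pointwise limit of such exponents is again one.

*Sufficiency.* Suppose that $p=1/\Psi$. We show that $(e_\lambda)$ is admissible. Replacing $\Psi$ by $\Psi+\epsilon$, renormalising, and passing to the limit in the Gram matrices, we may assume $a>0$.

For $f\in L^2(\nu)$ put $F(\lambda)=\langle e_\lambda|f\rangle$. Plancherel's theorem gives

$$2\pi\|f\|^2=a\int|F|^2+b\int|F'|^2+\frac12\iint|F(\lambda+x)-F(\lambda)|^2\,d\lambda\,d\Pi(x),$$

where the middle term is omitted if $b=0$. Conversely, every continuous $F$ for which the right side is finite arises from some $f$. The right side does not increase when a real $F$ is replaced by $|F|$, which is the familiar contraction property of Dirichlet forms.

Let $\Gamma$ be the Gram matrix of distinct vectors $e_{\lambda_1},\dots,e_{\lambda_r}$. For real $z$, the number $z^\top\Gamma^{-1}z$ is the minimum of $\|f\|^2$ subject to $F(\lambda_i)=z_i$, and the minimising $F$ is real. Hence $|z|^\top\Gamma^{-1}|z|\le z^\top\Gamma^{-1}z$. Taking $z$ to be a difference of two coordinate vectors shows that

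$$\Gamma^{-1}=\Delta-K,$$

where $\Delta$ is positive diagonal and $K$ is symmetric with non-negative entries.

We continue as in [11,12]. Since $\Gamma^{-1}$ is positive definite, the Perron-Frobenius theorem shows that $\Delta^{-1}K$ has spectral radius less than one. For $X=\sum x_iP_{e_{\lambda_i}}$ and $D=\operatorname{diag}(x)$ we can therefore expand

$$\log\det\Big(I+\frac Xs\Big)=\log\det\Gamma+\sum_i\log\Big(\Delta_{ii}+\frac{x_i}s\Big)-\sum_{n\ge1}\frac1n\operatorname{tr}\Big[\big((\Delta+D/s)^{-1}K\big)^n\Big].$$

Each trace is a positive combination of products of the factors $(\Delta_{ii}+x_i/s)^{-1}$, so it is a positive mixture of exponentials $e^{-\beta\cdot x}$. Each logarithm is a constant plus a positive mixture of functions $1-e^{-cx_i}$. Since $-e^{-\beta\cdot x}$ is negative definite, so is the whole expression. By (4), $(e_\lambda)$ is admissible.

*Necessity.* Suppose that $(e_\lambda)$ is admissible. Then $\phi>0$, by Section 3.3. Let $Y=\sum y_iP_{e_{\lambda_i}}$ with $y_i\ge0$ and all $\lambda_i\neq0$. By linear independence, $P_{e_0}-cY$ has a positive eigenvalue $\Lambda_c\le1$ for every $c\ge0$. Let $q_c$ be the normalisation of its eigenvector $(\Lambda_c+cY)^{-1}e_0$.

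The function $c\mapsto\langle e_\lambda|q_c\rangle$ is real and continuous, and starts at $\phi(\lambda)>0$. Its modulus is non-increasing, by Lemma 3 with $e_\lambda$ included at coefficient zero. So it never becomes negative. Since $\Lambda_c/c$ takes every positive value,

$$\langle e_\lambda|(s+Y)^{-1}|e_0\rangle\ge0\qquad\text{for all }s>0,\ \lambda\in\mathbb R.\tag{16}$$

By Riemann sums, (16) also holds for $Y_R=\frac1{2\pi}\int_{-R}^RP_{e_\mu}d\mu$. As $R\to\infty$, Plancherel's theorem shows that the quadratic forms of $Y_R$ increase to $\int p|f|^2d\nu$, the closed form of multiplication by $p$. Increasing convergence of closed non-negative forms implies strong convergence of the resolvents [18]. Consequently

$$\int e^{i\lambda t}g_s(t)\,dt\ge0,\qquad g_s=\frac p{s+p}.$$

A bounded integrable function with non-negative Fourier transform has an integrable transform. So $g_s$ agrees almost everywhere with a continuous positive mixture of cosines, with values in $[0,1]$. Choose the version $p:\mathbb R\to[0,\infty]$ that makes $g_1$, and hence every $g_s$, continuous. Then $(1-g_s)/s=1/(s+p)$ is a symmetric Lévy exponent.

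As $s\downarrow0$ these exponents increase to $\Psi=1/p$. By subadditivity, the non-empty open symmetric set $\{\Psi<\infty\}$ is closed under addition, so it is all of $\mathbb R$. Thus $\Psi$ is finite and continuous, and has the form (15).

We can now state the classification.

**Theorem 2.** *Let $\nu$ have an even density $p$. The following are equivalent:*

1. *$k^*_\nu$ is positive definite;*
2. *$k^*_\nu$ is conditionally positive definite;*
3. *$1/p$ agrees almost everywhere with a symmetric Lévy exponent.*

*Condition 3 is also necessary for $k^A_\nu$ or $k^L_\nu$ to be conditionally positive definite.*

**Proof.** If any of the kernels is conditionally positive definite, Lemmas 1 and 2 make $(e_\lambda)$ admissible, and the necessity argument gives condition 3.

Conversely, condition 3 gives admissibility. Adjoin the zero operator, with coefficient $-\sum c_i$, to any finite family of states $\sigma_{f_i}$ with coefficients $c_i$. Negative definiteness then shows that

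$$S(\sigma_f)+S(\sigma_g)-S(\sigma_f+\sigma_g)=2\big(\log2-QJSD(\sigma_f,\sigma_g)\big)$$

is a positive definite kernel. By (3), so is $k_\nu^*$. $\square$

### 3.6. Forward Clocks

The clocks of Theorem 2 use negative times, that is, they also run the walk with Hamiltonian $-\mathcal H$. If only non-negative times are allowed, the phase of $\phi$ gives a further obstruction.

Suppose that $\nu$ has no atoms and $(e_\lambda)$ is admissible. Since $\phi$ has no zeros, it has a continuous argument $\alpha$ with $\alpha(0)=0$. Apply Lemma 4 to $u=e_0$, $v=e_\lambda$, $w=e_{\lambda+h}$, with $\lambda\in[1,2]$ and $h\downarrow0$. Then $\delta=1-|\phi(h)|^2$, and $\kappa=\zeta/\phi(\lambda)$ satisfies

$$\frac{\phi(\lambda+h)}{\phi(\lambda)\phi(h)}=1+\frac{\kappa\delta}{1-\delta},\qquad|\kappa|\le5.\tag{17}$$

Because $\nu$ has no atoms, $\|u'\|^2=1-|\phi(\lambda)|^2$ is bounded away from zero on $[1,2]$. So (11) gives $\eta=O(\delta)$, and the fraction in (10) tends to one.

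For every limit point $\kappa_0$ of $\kappa$, the function $|1-\theta\kappa_0|^2$ is therefore non-increasing on $[0,1)$. Its derivative at $\theta=1$ gives $|\kappa_0|^2\le\operatorname{Re}\kappa_0$, and hence $|\operatorname{Im}\kappa_0|\le1/2$. Taking arguments in (17), we obtain, uniformly in $\lambda\in[1,2]$,

$$|\alpha(\lambda+h)-\alpha(\lambda)-\alpha(h)|\le(\tfrac12+o(1))\,\delta.$$

Average over $\lambda=1+jh$ for $0\le j<\lfloor1/h\rfloor$. The differences $\alpha(\lambda+h)-\alpha(\lambda)$ telescope, so $|\alpha(h)|\le(\frac12+o(1))\delta+O(h)$. Since $\operatorname{Im}\phi(h)\le|\alpha(h)|$ and $\delta\le2(1-\operatorname{Re}\phi(h))$, we conclude that

$$\operatorname{Im}\phi(h)\le(1+o(1))\big(1-\operatorname{Re}\phi(h)\big)+O(h).\tag{18}$$

**Theorem 3.** *Let $\nu$ be an atomless clock on $[0,\infty)$ with $\int t^\gamma d\nu<\infty$ for some $\gamma>1/2$. Then none of $k^A_\nu,k^L_\nu,k^*_\nu$ is conditionally positive definite.*

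**Proof.** Suppose that one of them is. Then (18) holds, by Lemmas 1 and 2. We may assume $\gamma<1$. Since $\tan(\pi\gamma/2)>1$ and $\phi$ is bounded, there is a constant $C$ such that

$$U(h):=\cos\frac{\pi\gamma}2\,\operatorname{Im}\phi(h)-\sin\frac{\pi\gamma}2\,\big(1-\operatorname{Re}\phi(h)\big)\le Ch\qquad\text{for all }h>0.$$

For $t\ge0$, the function $F_t(z)=(1-e^{itz})(-iz)^{-1-\gamma}$ is analytic in the upper half-plane. It is $O(|z|^{-\gamma})$ at zero and $O(|z|^{-1-\gamma})$ at infinity, and $F_t(-h)=\overline{F_t(h)}$. The residue theorem gives, for $y>0$,

$$F_t(iy)=\frac2\pi\int_0^\infty\operatorname{Re}F_t(h)\,\frac{y}{h^2+y^2}\,dh.$$

We may integrate this against $\nu$, because $\int_0^\infty|F_t(h)|\,dh$ is a constant multiple of $t^\gamma$. The result is

$$y^{-1-\gamma}\int(1-e^{-yt})\,d\nu=\frac2\pi\int_0^\infty\frac{U(h)}{h^{1+\gamma}}\,\frac y{h^2+y^2}\,dh\le C'y^{-\gamma}.$$

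Multiplying by $y^\gamma$ and letting $y\downarrow0$ gives $\int t\,d\nu\le C'$. So $\nu$ has finite mean and infinite support, which contradicts Theorem 1. $\square$

## 4. Examples

Table 1 applies the theorems to some common clocks. Every negative entry also holds for $k^A_\nu$ and $k^L_\nu$.

**Table 1.** The centred kernel for different clocks (PD: positive definite; CPD: conditionally positive definite).

| Clock | $k^*_\nu$ | Theorem |
|---|---|---|
| One or two times | CPD | 1 |
| Finitely many times, at least three | not CPD | 1 |
| Uniform on $[0,T]$, exponential, Gaussian | not CPD | 1 |
| Density $\propto(1+\lvert t\rvert^\beta)^{-1}$ on $\mathbb R$, $\beta>2$ | not CPD | 1 |
| Density $\propto(1+\lvert t\rvert^\beta)^{-1}$ on $\mathbb R$, $1<\beta\le2$ | PD | 2 |
| Density $\propto t^{-2}\sin^2t$ on $\mathbb R$ | not CPD | 2 |
| Density $\propto(1+t^\beta)^{-1}$ on $[0,\infty)$, $\beta>3/2$ | not CPD | 3 |

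The Cauchy density $T/(\pi(T^2+t^2))$ has a reciprocal of the form (15), so it gives a positive definite centred kernel for every $T>0$. Its translates give the same kernel, since translating a clock changes the Gram matrix of the $e_\lambda$ only by diagonal phases. Its tail is asymptotic to $2T/(\pi R)$, so $o(1/R)$ in Theorem 1 cannot be replaced by $O(1/R)$. Folding the same law onto $[0,\infty)$ destroys positive definiteness, by Theorem 3.

Although the Cauchy clock has infinite expected duration, its kernel can be computed without simulating the walk. In (3), $S(\sigma_f)$ is the entropy of the finite matrix with entries

$$\sqrt{f(\lambda)f(\mu)}\;e^{-T|\lambda-\mu|}.$$

Nearby energy levels thus receive partial credit, at resolution $1/T$. As $T\to\infty$ this matrix becomes diagonal, and the kernel converges to $\log 2$ minus the classical Jensen-Shannon divergence of $f$ and $g$. This is the infinite-time kernel of [4].

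## 5. Conclusions

We investigated how the law of the observation time governs the positive definiteness of the quantum Jensen-Shannon graph kernel. For the centred Laplacian kernel we showed that: (1) a clock with tails $o(1/R)$ gives conditional positive definiteness exactly when it uses at most two times; (2) the even densities that give positive definiteness are exactly the reciprocals of symmetric Lévy exponents; (3) atomless forward clocks fail if they have a finite moment of order greater than $1/2$. The negative results extend to the original adjacency and Laplacian kernels, which are therefore indefinite on every finite window.

Our counterexamples come from a limiting argument with large disconnected graphs, so they do not say how indefinite the kernel is on a particular dataset. We have not treated the normalised Laplacian or the directed and signature-weighted variants of [4]. We also do not know whether the exponent $1/2$ in Theorem 3 is sharp, or whether any atomless forward clock gives a positive definite kernel.
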